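# A Lower Bound on the Number of Scans in Deterministic MINL Calculation for Extended Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MINL calculation finds a minimal extended regular pattern language containing a given sample of strings. Shinohara showed that it takes polynomial time. One of his methods refines a pattern step by step and goes through the whole sample at each step. We ask how many of these scans can be saved when the sample is too large to be kept in memory.

Let the strings have length at most $m$, over an alphabet with at least two symbols. We prove that every deterministic algorithm with $s\ge m$ bits of memory needs $\Omega(m/(\log m\,\log^2 s))$ scans in the worst case. The hard samples consist of $2^{O(m/\log m)}$ distinct strings, and their only maximal common subsequence is known in advance. Over a fixed alphabet with at least three symbols, $O(m)$ scans suffice deterministically and $O(\sqrt{m\log m})$ expected scans suffice with randomization, both in memory polynomial in $m$. For such alphabets and memory, the lower bound is tight within a factor $O(\log^3m)$.

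## 1. Introduction

A consistent and conservative inference machine must always hold a minimal language containing the data it has received. Finding such a language is Angluin's MINL calculation [1]. Shinohara [10] solved it in polynomial time for extended regular patterns over three or more symbols. In particular, he turned a maximal common subsequence of a sample $S$ into an answer by at most $m+1$ successive tests "$S\subseteq L(q)$?", where $m$ bounds the lengths of the strings. Later work, such as Fernau et al. [7], studies the running time of related calculations.

Shinohara's intended application was a data entry system. There the records are short, but their number grows without limit. Each test is a scan of the file of records, and it uses almost no memory. One might hope that more memory would allow far fewer scans. In this paper we show that, for deterministic algorithms, memory of any polynomial size in $m$ saves at most a polylogarithmic factor. The algorithm may do arbitrary computations during a scan and may return any answer of MINL.

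The main step concerns maximal independent sets of a hypergraph on $n$ vertices whose edges are read sequentially, possibly with repetitions. We prove that a deterministic algorithm with $s\ge n$ bits needs $\Omega(n/\log^2s)$ scans.

The closest earlier result is due to Karp, Upfal and Wigderson [8]. With polynomially many independence tests per round, deterministic algorithms need a nearly linear number of rounds, while randomized ones need only $O(\sqrt n)$. One scan can perform a whole round of tests and much more, so their lower bound does not apply to scans. For graphs and nearly linear memory, Assadi et al. [4] proved that $\Omega(\log\log n)$ scans are needed, even with randomization. A bound of about $n^{1/5}$ scans is known in that setting if the lexicographically first maximal independent set is demanded [3]. Both bounds disappear with $n^2$ bits of memory. We know of no earlier polynomial bound for finding an arbitrary maximal independent set in polynomial memory, and of no earlier bound on the number of scans for MINL.

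Buzzega et al. [5] encoded maximal independent sets as maximal common subsequences of binary strings. Their encoding has one additional solution that is known in advance, so it gives no bound for finding a single solution. Our encoding uses the adjacency of constants in a pattern and has no such solution.

Three known devices enter the proof. They are the potential function of Erdős and Selfridge [6], multiplicative weights [9], and a counting argument of the kind used by Assadi, Chen and Sun [2] against deterministic one-scan algorithms. The randomized upper bound adapts the algorithm of [8].

## 2. Preliminaries

Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $A+e=A\cup\{e\}$.

### 2.1. Patterns and MINL Calculation

Let $\Sigma$ be a finite alphabet containing 0 and 1. A *regular pattern* is a string of constants from $\Sigma$ and variables, in which no variable is repeated. Substitutions may erase variables. We write $q\le' p$ if $q$ results from $p$ by a substitution, and we put $L(p)=\{w\in\Sigma^*\mid w\le' p\}$. Thus $q\le' p$ implies $L(q)\subseteq L(p)$. The string left by erasing all variables of $p$ is $c(p)$. A *factor* is a contiguous substring.

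A *sample* is a non-empty finite set $S\subseteq\Sigma^*$. A regular pattern $p$ is an *answer of* MINL($S$) if $S\subseteq L(p)$ and no regular pattern $q$ satisfies $S\subseteq L(q)\subsetneq L(p)$. The following result is needed only for the upper bounds.

**Theorem 1.** [Shinohara, 10, Theorem 8] Let $\mathrm{card}(\Sigma)\ge3$, and let $p$ and $q$ be regular patterns. If $L(q)\subseteq L(p)$, then $q\le' p$.

### 2.2. Scans and Independent Sets

A *scanning algorithm with $s$ bits* knows a bound $m$ on the lengths of the strings. It receives the sample as a list in an arbitrary order. A *scan* reads this list from beginning to end, and the order is the same in all scans. From one string to the next, and from one scan to the next, the algorithm retains at most $s$ bits. Its output is determined by the bits retained after the last scan. There is no other restriction on its computation.

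We also use a model for sets. An *array of order $n$* consists of $2^{3n}$ cells. Each cell is empty or holds a non-empty subset of $[n]$. A set $A\subseteq[n]$ is *independent* if it includes none of the sets held in the array.

An *$(s,T)$-automaton* has at most $2^s$ states and a fixed initial state. It scans an array $T\ge1$ times from left to right. Its next state is a function of its present state, the number of the scan, the number of the cell and the content of the cell. Its final state determines a subset of $[n]$, which is its output.

## 3. Some Problems on Lower Bounds for Scans

We want to let an automaton finish, and then put its output into the array without its noticing. Two examples show what stands in the way.

**Example 1.** During one scan an automaton can compute a checksum of the array. It can also count the cells that hold members of any given family. A set inserted afterwards would change these values. So the insertion has to be balanced by changes in other cells, and these cells must hold additional sets, which we call padding.

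**Example 2.** Padding can create easy answers. Suppose that the array holds $\{1,e\}$ for all $e>k$, and that we add the large set $[k]$. Then $[k]\setminus\{d\}$ is a maximal independent set for $2\le d\le k$. If we add these sets too, then sets of size $k-2$ become maximal. Continuing in this way, we are led down to $\{1\}$. An early scan can reveal that no such small set is present, and then it is too late to add one.

Section 4 gives a rule for adding sets which prevents the descent in Example 2. Section 5 shows that each scan requires only polynomially many distinct padding sets.

## 4. Safe Sets

Fix positive integers $n,b,T$ with $3b^2T\le n$. For $0\le j\le T$, let $\mathcal L_j$ be the family of non-empty subsets of $[n]$ with at least $jb$ elements. Let $K_1,\dots,K_T$ be families such that

$$K_j\subseteq\mathcal L_j,\qquad \mathrm{card}(K_j)\le 2^b/(4n^3).\tag{1}$$

For $0\le j\le T$, $A\subseteq[n]$ and $e\notin A$, define

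$$\Psi_j(A)=\sum_{i=1}^{j}\ \sum_{C\in K_i}2^{-|C\setminus A|},$$

$$\Delta_j(e,A)=\Psi_j(A+e)-\Psi_j(A)=\sum_{i=1}^{j}\ \sum_{C\in K_i,\ e\in C}2^{-|C\setminus A|}.$$

The quantity $\Delta_j(e,A)$ is non-decreasing in both $j$ and $A$. Put $\theta_j=(n+j)/(4n^2)$, so that $1/(4n)\le\theta_j\le1/(2n)$.

We say that $A$ is *$j$-safe* if its elements can be ordered as $e_1,\dots,e_k$ so that

$$\Delta_j(e_l,\{e_1,\dots,e_{l-1}\})\le\theta_j\qquad(l=1,\dots,k).$$

Let $D_j$ be the family of sets that fail to be $i$-safe for some $i\le j$. Then $D_0=\emptyset$ and $D_{j-1}\subseteq D_j$. The family $D_j$ depends only on $K_1,\dots,K_j$.

**Lemma 1.** For $1\le j\le T$ the following hold.

1) The empty set is not in $D_j$, and every superset of a member of $D_j$ is in $D_j$.
2) $K_j\subseteq D_j$.
3) $D_j\setminus D_{j-1}\subseteq\mathcal L_{j-1}$.
4) If $A\notin D_T$ and $|A|<Tb$, then $A+e\notin D_T$ for some $e\notin A$.

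**Proof.** 1) The empty set is $i$-safe for every $i$. If an ordering shows that $A$ is $i$-safe, then its restriction to $B\subseteq A$ shows that $B$ is $i$-safe, because $\Delta_i$ is non-decreasing in its set argument.

2) By (1) we have $\Psi_j(\emptyset)\le 1/(4n^2)$. Hence every $j$-safe set $A$ satisfies

$$\Psi_j(A)\le\frac1{4n^2}+\frac{|A|}{2n}<1.\tag{2}$$

On the other hand, $\Psi_j(C)\ge1$ for $C\in K_j$.

3) Suppose that $A\notin D_{j-1}$ and $A\notin\mathcal L_{j-1}$. Every member of $K_j$ has at least $b$ elements outside $A$. For $B\subseteq A$ and $e\notin B$ it follows that

$$\Delta_j(e,B)-\Delta_{j-1}(e,B)\le \mathrm{card}(K_j)\,2^{-b}\le\theta_j-\theta_{j-1}.$$

So an ordering which shows that $A$ is $(j-1)$-safe also shows that it is $j$-safe. Hence $A\notin D_j$.

4) We have

$$\sum_{e\notin A}\Delta_T(e,A)=\sum_{i=1}^T\sum_{C\in K_i}|C\setminus A|\,2^{-|C\setminus A|}.$$

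The terms with $|C\setminus A|\le b$ add up to at most $b\,\Psi_T(A)$. Each remaining term is at most $n2^{-b}$, so by (1) these terms add up to at most $1/(4n)$. By (2), the whole sum is at most $(2b|A|+2)/(4n)$.

Since $(2b+1)|A|+2\le3b(Tb-1)+2\le n$, there are at least $2b|A|+2$ elements outside $A$. One of them, say $e$, has $\Delta_T(e,A)\le1/(4n)$. Then $\Delta_i(e,A)\le\theta_i$ for every $i\le T$. For each $i$, append $e$ to an ordering which shows that $A$ is $i$-safe. This proves $A+e\notin D_T$. □

## 5. Hiding Sets from an Automaton

In this section let $s\ge n\ge1024$, and put

$$b=\lceil12\log s\rceil,\qquad \varepsilon=\frac1{20n},\qquad H=20n^2,\qquad r=800n^2s.$$

We consider a fixed $(s,T)$-automaton with $3b^2T\le n$.

A *slot* is an interval of cells together with some permitted ways of filling it. It has one *default filling*. It also *offers* certain sets, and for each offered set $A$ it has an *$A$-filling*, in which some cell holds $A$. The *padding* of the slot consists of the sets held in its default filling and, for each offered $A$, the sets other than $A$ held in its $A$-filling.

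### 5.1. Merging Slots

Fix a scan $j$, a group of $r$ consecutive slots, and a state $\sigma$. For $k=(k_1,\dots,k_r)\in\mathcal L_j^{\,r}$ and $x\in\{0,1\}^r$, let $W(k,x)$ be the following filling of the group. The $i$-th slot gets its $k_i$-filling if $x_i=1$ and it offers $k_i$. Otherwise it gets its default filling.

Let $f(k,x)$ be the state reached from $\sigma$ by reading $W(k,x)$ in scan $j$. Write $k[i:=A]$ for $k$ with its $i$-th entry replaced by $A$. A pair $(i,A)\in[r]\times\mathcal L_j$ is *lost* for $(k,x)$ if there is no $y\in\{0,1\}^r$ such that

$$y_i=1\quad\text{and}\quad f(k[i:=A],y)=f(k,x).\tag{3}$$

Let $\nu$ be a probability distribution on $\mathcal L_j$. We call $k$ *good* for the group and $\sigma$ if, for some $x$, a random pair $(i,A)$ is lost for $(k,x)$ with probability at most $6\varepsilon$. Here $i$ is uniform in $[r]$ and $A$ is drawn independently from $\nu$.

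**Lemma 2.** A tuple $k$ drawn from $\nu^r$ is good with probability at least $1/2$.

**Proof.** Draw $k$, $i$ and $A$ independently as above. Independently draw $x$, with independent bits that equal 1 with probability $\varepsilon$. Put $k'=k[i:=A]$. Then $k'$, $i$ and $x$ are independent.

Let $F=\{y\mid f(k',y)=f(k',x)\}$, and let $Z$ be the set of coordinates that are 0 in all members of $F$. If $x_i=0$, then $f(k',x)=f(k,x)$. So if $(i,A)$ is lost, then $x_i=1$ or $i\in Z$.

For fixed $k'$, the function $f(k',\cdot)$ has at most $2^s$ fibres. A fibre on which more than $\varepsilon r$ coordinates vanish contains $x$ with probability at most $(1-\varepsilon)^{\varepsilon r}\le e^{-2s}$. Hence

$$\Pr[\,|Z|>\varepsilon r\,]\le2^se^{-2s}\le\varepsilon .$$

Since $i$ is independent of $Z$, we get $\Pr[i\in Z]\le2\varepsilon$. Thus $(i,A)$ is lost with probability at most $3\varepsilon$. By Markov's inequality, with probability at least $1/2$ over $k$, the conditional probability of loss given $k$ is at most $6\varepsilon$. For such a $k$, some $x$ attains this bound. □

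Given $(k,x)$, we *merge* the group into one slot as follows. Its default filling is $W(k,x)$. It offers $A\in\mathcal L_j$ if there is an $i$ such that the $i$-th old slot offers $A$ and $(i,A)$ is not lost. Its $A$-filling is then $W(k[i:=A],y)$, for one such $i$ and a vector $y$ satisfying (3).

Every filling of the merged slot is a concatenation of old fillings, and in scan $j$ it leads from $\sigma$ to $f(k,x)$. The padding of the merged slot consists of old padding and entries of $k$.

The next lemma merges a long row of slots. The amount of new padding does not depend on the length of the row.

**Lemma 3.** Consider a row of consecutive slots whose number is a positive multiple of $Hr$. Suppose that the automaton enters the row in a fixed state in scan $j$. The slots can be merged in consecutive groups of $r$ so that the following hold.

1) The state in which the automaton leaves the row in scan $j$ does not depend on the fillings chosen in the merged slots.
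2) There are at most $5sHr$ new padding sets, and all belong to $\mathcal L_j$.
3) For every $A\in\mathcal L_j$, the fraction of slots not offering $A$ increases by at most $1/(2n)$.

**Proof.** Divide the row into $H$ equal parts, and treat them from left to right. When part $h$ has been merged, let $\ell_h(A)$ be the fraction of its old slots at which $A$ is lost. That is, the $i$-th slot of a group is counted if $(i,A)$ is lost for the pair $(k,x)$ used in that group.

Before treating part $h$, give each $A\in\mathcal L_j$ the weight $2^{\ell_1(A)+\dots+\ell_{h-1}(A)}$. Let $\nu$ be proportional to these weights, and draw $5s$ independent tuples from $\nu^r$. By Lemma 2, for a given group and state, none of these tuples is good with probability at most $2^{-5s}$. There are at most $2^{3n}2^s\le2^{4s}$ pairs of a group and a state. So we can fix $5s$ tuples which include a good one for every group of this part and every state.

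Now merge the groups of the part from left to right. The state at the entrance of each group is determined by the preceding merges. Use one of the fixed tuples that is good for this group and state, together with a vector $x$ witnessing this. Claims 1) and 2) follow.

By goodness, the mean of $\ell_h$ under $\nu$ is at most $6\varepsilon$. Since $2^z\le1+z$ for $0\le z\le1$, each part multiplies the total weight by at most $1+6\varepsilon\le2^{9\varepsilon}$. The initial total weight is at most $2^n$. Therefore every $A\in\mathcal L_j$ satisfies

$$\ell_1(A)+\dots+\ell_H(A)\le n+9\varepsilon H=10n .$$

So $A$ is lost at a fraction at most $10n/H=1/(2n)$ of the old slots. If a merged slot does not offer $A$, then at each of its $r$ old slots $A$ was either not offered or lost. This proves 3). □

### 5.2. The Lower Bound for Independent Sets

**Theorem 2.** Let $s\ge n\ge1024$ and $b=\lceil12\log s\rceil$. If an $(s,T)$-automaton outputs a maximal independent set for every array of order $n$, then $T>n/(3b^2)$.

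**Proof.** Assume $3b^2T\le n$. Lay out regions $R_{T+1},R_T,\dots,R_1$ from left to right, each with $2^{n+1}Hr^T$ cells. They fit into the array, because $2(T+1)H\le2^n$ and $r^T\le2^{bT}\le2^n$. Cells to the right of $R_1$ remain empty.

We construct families $K_1,\dots,K_T$ satisfying (1), one at each stage. After stage $j$, for $0\le j\le T$, the following conditions will hold.

(a) The contents of $R_1,\dots,R_j$ are fixed. The sets held there are exactly the members of $D_j$.

(b) Each other region is divided into $2^{n+1}Hr^{T-j}$ slots, whose padding lies in $D_j$. Every $A\in\mathcal L_j$ is offered by all but a fraction at most $j/(2n)$ of the slots of each such region.

(c) Call an array *admissible* if it has these fixed contents and a permitted filling in every slot. The state of the automaton after $j$ scans is the same on all admissible arrays.

At stage 0, each cell of the regions is a slot. It is empty by default and offers every non-empty set. The three conditions hold.

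At stage $j\ge1$ we only shrink the class of admissible arrays. Hence scan $j$ starts in a fixed state. Apply Lemma 3 to $R_{T+1},\dots,R_{j+1}$ in this order, and let $K_j$ be the family of all new padding sets. Then $K_j\subseteq\mathcal L_j$ and

$$4n^3\,\mathrm{card}(K_j)\le4n^3\cdot T\cdot5sHr\le320000\,n^8s^2\le s^{12}\le2^b .$$

So (1) holds for $K_j$, and $D_j$ is now determined. Condition (b) follows from Lemma 3, part 2) of Lemma 1, and $\mathcal L_j\subseteq\mathcal L_{j-1}$.

It remains to fix $R_j$. By part 3) of Lemma 1, every member of $D_j\setminus D_{j-1}$ belongs to $\mathcal L_{j-1}$. By (b) for stage $j-1$, it is offered by at least half of the slots of $R_j$, hence by at least $2^n$ slots. We can therefore assign distinct slots of $R_j$ to these sets, each slot offering its assigned set. Use the corresponding fillings in these slots and default fillings in the others. All padding in $R_j$ lies in $D_{j-1}$, so (a) holds.

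In scan $j$, the automaton enters $R_j$ in a fixed state, and everything it reads from there on is fixed. Hence (c) holds.

After stage $T$, the automaton has the same output $A$ on all admissible arrays. Consider the one with default fillings throughout $R_{T+1}$. The sets it holds are exactly the members of $D_T$. By part 1) of Lemma 1, its independent sets are exactly the sets outside $D_T$. Since $A$ is a maximal one, part 4) gives $|A|\ge Tb$.

Thus $A\in\mathcal L_T$, and some slot of $R_{T+1}$ offers $A$. Use the $A$-filling in that slot. We obtain an admissible array that holds $A$, on which the output $A$ is not independent. This is a contradiction. □

## 6. MINL Calculation for Regular Pattern Languages

### 6.1. From Arrays to Samples

Let $n\ge2$, $\lambda=\lceil\log n\rceil+2$ and $\#=0^\lambda$. For $e\in[n]$, let $Z_e$ be the string of length $\lambda$ consisting of 1, the $(\lambda-2)$-digit binary numeral of $e-1$, and 1. Let $Z_e^-$ and ${}^-Z_e$ be $Z_e$ without its last and without its first symbol, respectively.

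We use the following observation repeatedly.

$(*)$ In a string $y_0\#y_1\#\cdots\#y_k$, every occurrence of $Z_e$ lies inside one $y_i$.

Indeed, $Z_e$ begins and ends with 1. If it met a displayed $\#$, it would have to contain it properly, which its length forbids.

We encode words over the auxiliary letters $1,\dots,n,1',\dots,n'$. Replace each letter $e$ by $\#Z_e\#$ and each letter $e'$ by $\#Z_e^-\#\#\,{}^-Z_e\#$. Then put $1\#$ in front and $\#1$ at the end. Denote the result for a word $t$ by $\langle t\rangle$. By $(*)$, the occurrences of $Z_e$ in $\langle t\rangle$ are exactly those arising from the unprimed letters $e$ of $t$. Put

$$X=1\#Z_1\#Z_2\#\cdots\#Z_n\#1,\qquad X'=\langle1\,2\cdots n\rangle .$$

For a non-empty set $C=\{e_1<\dots<e_k\}$, write $1\,2\cdots n=u_0e_1u_1\cdots e_ku_k$ and define

$$t_C=u_0\,e_1'\ \prod_{j=1}^{k-1}\bigl(u_j\,e_{j+1}\,e_j\,u_j\,e_{j+1}'\bigr)\ u_k .$$

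**Lemma 4.**

1) For each $e\in C$, the word obtained from $1\,2\cdots n$ by priming $e$ is a subsequence of $t_C$.
2) The word $e_1\cdots e_k$ is not a subsequence of $t_C$.

**Proof.** 1) Let $e=e_h$. Take $u_0$. Take $e_ju_j$ from each bracket with $j<h$, and then the letter $e_h'$. Take $u_je_{j+1}$ from each bracket with $j\ge h$, and finally $u_k$.

2) The unprimed letters of $C$ occur in $t_C$ in the order $e_2e_1\,e_3e_2\cdots e_ke_{k-1}$. For $k=1$ there are none. For $k>1$, induction shows that $e_j$ must be matched at position $2j$ of this sequence for each $j<k$. No $e_k$ follows position $2k-2$. □

For cell number $g$, let $v_g$ be the $3n$-digit binary numeral of $g-1$, written with the letters $1'$ and $2'$. The *sample of an array* is the list consisting of $X$, $X'$, and then $\langle t_Cv_g\rangle$ for each non-empty cell $g$ in order, where $C$ is the content of the cell.

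The words $v_g$ make all these strings distinct. The word $t_Cv_g$ has at most $2n-2$ unprimed letters and at most $4n$ primed letters. So every string of the sample has length at most $30\lambda n$.

For a regular pattern $p$, put $\varphi(p)=\{e\in[n]\mid Z_e\text{ is a factor of }p\}$.

**Lemma 5.** Let $S$ be the sample of an array. Then $X$ is its only maximal common subsequence. For every answer $p$ of MINL($S$), the set $\varphi(p)$ is a maximal independent set of the array.

**Proof.** Let $p$ be any regular pattern with $S\subseteq L(p)$. Fix a substitution that maps $p$ to $X$.

We first show that $\varphi(p)$ is independent. Suppose that cell $g$ holds $C=\{e_1<\dots<e_k\}\subseteq\varphi(p)$. By $(*)$, each $Z_e$ occurs exactly once in $X$. So $Z_{e_1},\dots,Z_{e_k}$ occur in $p$ in this order without overlapping. They then occur in this order in $\langle t_Cv_g\rangle$, contrary to part 2) of Lemma 4.

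Next, let $I\supseteq\varphi(p)$ be independent. We construct a regular pattern $q\le' p$ with

$$c(q)=X,\qquad I\subseteq\varphi(q),\qquad S\subseteq L(q).\tag{4}$$

Call a boundary between adjacent symbols of $X$ *loose* unless these symbols are the images of two adjacent constants of $p$. A loose boundary lies inside, or at an end of, the possibly empty image of a variable. Hence inserting distinct variables into $X$ at any loose boundaries gives a regular pattern $q\le' p$.

The string $1\#1$ is not a factor of $X'$, so it is not a factor of $p$. Each of its $n+1$ occurrences in $X$ therefore has a loose inner boundary. For $e\notin I$, the occurrence of $Z_e$ in $X$ also has one, since $e\notin\varphi(p)$. Insert one variable into each of these occurrences. We obtain

$$q=1\,0^{i}\,x_0\,B_1\,x_1\cdots B_n\,x_n\,0^{j}\,1 .$$

For $e\in I$, the part $B_e$ has the form $0^{\alpha}Z_e0^{\beta}$. For $e\notin I$, it has the form $0^{\alpha}u\,y_e\,v\,0^{\beta}$, where $y_e$ is a variable, $uv=Z_e$, and $u,v$ are non-empty. All exponents are at most $\lambda$.

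The first two conditions of (4) are clear, and $X\in L(q)$. The constant prefix and suffix of $q$ fit into $1\#$ and $\#1$. Every $B_e$ matches a factor of the code of the letter $e$, so $X'\in L(q)$. If $e\notin I$, then $B_e$ also matches a factor of the code of $e'$, since $0^\alpha u$ is a factor of $\#Z_e^-$ and $v0^\beta$ is a factor of ${}^-Z_e\#$.

Now let cell $g$ hold $C$. Since $I$ is independent, there is some $e\in C\setminus I$. Part 1) of Lemma 4, applied to this $e$, gives $\langle t_Cv_g\rangle\in L(q)$. This proves (4).

Take for $p$ a single variable and let $I=\emptyset$. Then (4) shows that $X$ is a common subsequence of $S$. Since $X\in S$, it is the only maximal one.

Finally, let $p$ be an answer of MINL($S$), and suppose that $I=\varphi(p)+e$ is independent for some $e\notin\varphi(p)$. The resulting $q$ satisfies $S\subseteq L(q)\subseteq L(p)$, and every string in $L(q)$ contains $Z_e$. Substitute $\#$ for every variable of $p$. By $(*)$, this gives a string of $L(p)$ that does not contain $Z_e$. Hence $L(q)\subsetneq L(p)$, a contradiction. □

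### 6.2. The Number of Scans

**Theorem 3.** There is an absolute constant $\gamma>0$ with the following property. Let $\mathrm{card}(\Sigma)\ge2$, let $m$ be sufficiently large, and let $s\ge m$. Every deterministic scanning algorithm with $s$ bits that computes MINL for samples of strings of length at most $m$ makes at least

$$\frac{\gamma\,m}{\log m\,\log^2s}$$

scans in the worst case. This holds even if it is only required to work on lists of $2^{O(m/\log m)}$ distinct binary strings whose only maximal common subsequence is a fixed string depending on $m$ alone.

**Proof.** Take the largest $n$ with $30(\lceil\log n\rceil+2)n\le m$. Then $n=\Theta(m/\log m)$.

An algorithm with at most $T$ scans gives an $(s,T)$-automaton for arrays of order $n$. In each scan the automaton first simulates the algorithm on $X$ and $X'$. It then skips empty cells, and on a cell $g$ holding $C$ it simulates the algorithm on $\langle t_Cv_g\rangle$. If the algorithm returns $p$, the automaton returns $\varphi(p)$. By Lemma 5 this is a maximal independent set. Theorem 2 gives the bound. □

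For inference from positive data, we call a machine *consistent* if after each input it holds a guess whose language contains all inputs so far. It is *conservative* if it changes a guess only when an input lies outside the language of that guess.

**Corollary 1.** Let $\mathrm{card}(\Sigma)\ge2$. Suppose that a deterministic machine infers the extended regular pattern languages consistently and conservatively. Suppose that on strings of length at most $m$ it retains at most $s\ge m$ bits, including its guess, but may rescan the list of its past inputs. Then on some list of $2^{O(m/\log m)}$ such strings its total number of scans, counting the first reading, is $\Omega(m/(\log m\,\log^2s))$.

**Proof.** The guess $p$ after a list $S$ is an answer of MINL($S$). Otherwise $S\subseteq L(q)\subsetneq L(p)$ for some regular pattern $q$. The list can then be continued to an enumeration of $L(q)$, on which the machine never gives up $p$.

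A scanning algorithm can simulate the machine. When a rescan is requested, it skips to the end of the list and starts a new scan. It presents the past inputs and then resumes with the next input. On the lists of Theorem 3 this needs only two additional counters of $O(m)$ bits. □

The last theorem shows that Theorem 3 is nearly tight, and that it fails for randomized algorithms.

**Theorem 4.** Let $\Sigma$ be fixed with $\mathrm{card}(\Sigma)\ge3$. For strings of length at most $m$, MINL can be computed

1) deterministically with $O(m)$ bits and $O(m)$ scans;
2) by a randomized algorithm that never errs, with $O(m^2)$ bits and $O(\sqrt{m\log m})$ expected scans.

**Proof.** Start with the empty string $u$. For each $a\in\Sigma$ in turn, insert copies of $a$ into $u$, keeping $u$ a common subsequence, until no further copy can be inserted. The final string $a_1\cdots a_k$ is a maximal common subsequence. Indeed, if some $a$ could still be inserted, then deleting the symbols of later turns would show that it could have been inserted at the end of its own turn.

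Following [10, Theorem 9], now erase variables from $x_0a_1x_1\cdots a_kx_k$, keeping $S$ inside the language, until no further variable can be erased. Let $p$ be the result.

To see that $p$ is an answer, suppose that $S\subseteq L(q)\subseteq L(p)$ for a regular pattern $q$. By Theorem 1, $q$ results from $p$ by a substitution. This substitution introduces no constant, since $c(p)$ is a maximal common subsequence. It erases no variable, by the choice of $p$. Hence $L(q)=L(p)$.

1) Perform each of these $\mathrm{card}(\Sigma)+1$ steps from left to right, using one scan for each attempted insertion or erasure. An attempt that fails would also fail later. So each step takes $O(m)$ scans.

2) Each step finds a maximal member of a family closed under subsets. In the last step the ground elements are the variables. In the turn of $a$ they are $m$ tokens for each gap of $u$, the two ends included, and each token stands for one inserted $a$. The ground set has at most $(m+1)^2$ elements, and the members have size at most $m+1$. One scan can test $O(m^2)$ candidate members.

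We proceed as in [8], with $g=\lceil\sqrt{m/\log m}\,\rceil$. Starting from $A=\emptyset$, repeat the following two scans.

- Find the set $U$ of elements outside $A$ that can be added to $A$. Stop if $U$ is empty.
- Draw $g$ independent uniform elements of $U$, and test $A$ together with each prefix of this sequence. Add the elements in order until one is already present or cannot be added.

A draw made while more than a fraction $1-1/(2g)$ of $U$ can still be added fails with probability less than $1/(2g)$. With probability at least $1/2$, no such draw fails. In that case either $A$ gains $g$ elements, or the next $U$ has size at most $(1-1/(2g))|U|$. This can happen only $O(m/g+g\log m)$ times. The expected number of scans is therefore $O(\sqrt{m\log m})$. □

## 7. Concluding Remarks

For a fixed alphabet with at least three symbols and memory polynomial in $m$, the deterministic number of scans lies between $\Omega(m/\log^3m)$ and $O(m)$. The lower bound holds even when the longest common subsequence is unique and given. Thus the at most $m+1$ successive tests by which Shinohara passes from a maximal common subsequence to an answer of MINL cannot be replaced by $m^{1-\delta}$ deterministic scans in such memory, for any $\delta>0$. Randomization reduces the number to about $\sqrt m$.

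The bound concerns scans and memory, so it is compatible with fast algorithms that store the whole sample. It uses samples of $2^{O(m/\log m)}$ strings. We have not determined how many scans are needed when the number of strings is polynomial in $m$ but exceeds the memory. Nor do we know whether $\log^2s$ in Theorem 2 can be replaced by $\log s$.
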